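# The Sharp Adaptive Stepsize Constant of Tseng's Algorithm with Extrapolation from the Past for Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tseng's algorithm with extrapolation from the past for solvable variational inequalities in Hilbert spaces whose operator is pseudo-monotone, $L$-Lipschitz and sequentially weak-to-weak continuous. Tongnoi proved weak convergence for stepsizes bounded away from $0$ and $1/(2L)$ in between these values, and for an adaptive rule with factor $\mu<1/2$. We show that the exact range of the adaptive rule over this class is $0<\mu\le 1/2$: for every $\mu>1/2$ we construct an infinite-dimensional problem on which the iterates tend to infinity. In contrast, the bound $1/(2L)$ can be raised to $(1/2+\varepsilon_*)/L$ with an absolute constant $\varepsilon_*>0$, and in each fixed finite dimension some factors $\mu>1/2$ are admissible. These two gains are not explicit. A linear example in $\mathbb R^3$ shows that both are lost if pseudo-monotonicity is weakened to the Minty condition.

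2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* pseudo-monotone operator, forward-reflected-backward method, adaptive stepsize, sharp constant, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $F\colon\mathscr H\to\mathscr H$ be $L$-Lipschitz. The variational inequality $\mathrm{VI}(F,C)$ asks for

$$x^*\in C\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0,\quad\forall\,x\in C.\tag{1.1}$$

Its solution set is denoted by $\Omega$.

Korpelevich's extragradient method [7] uses two projections and two values of $F$ per iteration. Popov [10] saved one evaluation by reusing an old value, and Tseng [14] saved one projection. The two devices together give Tseng's algorithm with extrapolation from the past [3, 13]: for $x_0,y_{-1}\in\mathscr H$,

$$y_n=P_C(x_n-\lambda_nF(y_{n-1})),\qquad x_{n+1}=y_n+\lambda_n(F(y_{n-1})-F(y_n)).\tag{1.2}$$

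Eliminating $x_n$ gives the forward-reflected-backward method of Malitsky and Tam [8].

Tongnoi [13] proved that $(x_n)$ converges weakly to a solution when $\Omega\neq\emptyset$ and $F$ is pseudo-monotone on $\mathscr H$ and sequentially weak-to-weak continuous. The stepsizes may be prescribed, subject to $0<\liminf\lambda_n\le\limsup\lambda_n<1/(2L)$. They may also be generated from any $\lambda_0>0$ by the following rule, modelled on [4], with $\mu\in(0,1/2)$:

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\right\}&\text{if }F(y_n)\ne F(y_{n-1}),\\[2mm] \lambda_n&\text{otherwise.}\end{cases}\tag{1.3}$$

We ask whether these two occurrences of $1/2$ can be improved.

The closest earlier result is due to Shehu [12], who proved that $1/(2L)$ is sharp for the forward-reflected-backward method on monotone inclusions, with failure already at the endpoint. His example replaces the normal cone of $C$ by a rotation, so it does not decide the question for (1.1). For variational inequalities, [12, Theorem 2] gives the obstruction $1/(\sqrt3L)$, with $C=\mathbb R^2$ and $F$ a rotation.

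Although both constants in [13] come from the same estimate, the answers differ. For the class of problems just described we prove the following.

1. Rule (1.3) guarantees weak convergence throughout the class if and only if $\mu\le1/2$ (Theorems 3.1 and 3.3(i)).
2. For prescribed stepsizes, $1/(2L)$ can be replaced by $(1/2+\varepsilon_*)/L$, where $\varepsilon_*>0$ is absolute (Theorem 3.3(ii)).
3. In dimension $D<\infty$, rule (1.3) works for $\mu<1/2+\varepsilon_D$, where $\varepsilon_D>0$ depends only on $D$ (Theorem 3.3(iii)).

Thus, in infinite dimensions, replacing $L$ by observed difference quotients strictly lowers the admissible constant. Section 4 shows that the last two statements fail if one assumes only that $\langle F(y),y-x^*\rangle\ge0$ on $C$. This Minty condition is the only consequence of pseudo-monotonicity used in the Fejér-type estimate of [13]. We do not compute $\varepsilon_*$ or $\varepsilon_D$.

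**Open Question.** What is the best value of $\varepsilon_*$ in $(0,1/\sqrt3-1/2]$? Does the best $\varepsilon_D$ tend to zero as $D\to\infty$?

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$.

**Definition 2.1.** The operator $F$ is *pseudo-monotone* on $C$ if, for $x,y\in C$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. It is *sequentially weak-to-weak continuous* if $z_n\rightharpoonup z$ implies $F(z_n)\rightharpoonup F(z)$.

The product of a monotone operator and a positive function is pseudo-monotone. This standard observation also underlies the test problems in [4, 13].

A point $p\in C$ equals $P_Cx$ exactly when $\langle x-p,z-p\rangle\le0$ for all $z\in C$. Moreover, $\|P_Cx-P_Cx'\|^2\le\langle P_Cx-P_Cx',x-x'\rangle$; see [2]. We also use the identity

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2\tag{2.1}$$

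and three known results.

**Lemma 2.2.** [2, Lemma 5.31] *Let nonnegative sequences satisfy $\alpha_{n+1}\le(1+\gamma_n)\alpha_n-\beta_n+\epsilon_n$, with $(\gamma_n)$ and $(\epsilon_n)$ summable. Then $(\alpha_n)$ converges and $(\beta_n)$ is summable.*

**Lemma 2.3.** [5, Lemma 2.1] *Let $F$ be continuous and pseudo-monotone on $C$. A point $x\in C$ belongs to $\Omega$ if and only if $\langle F(z),z-x\rangle\ge0$ for all $z\in C$.*

**Lemma 2.4.** [9] *Let $S\subseteq\mathscr H$ be nonempty. If $\|x_n-z\|$ converges for each $z\in S$ and all weak sequential cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.*

## 3. Main results

We begin with the counterexample. Its operator satisfies every assumption made in [13].

**Theorem 3.1.** *Let $\mu>1/2$, $\lambda_0>0$ and $\mathscr H=\mathbb R\times\ell^2(\mathbb Z)$. There exist a closed convex set $C\ni0$, an operator $F$ with $F(0)=0$, and starting points with the following properties. The operator is pseudo-monotone on $\mathscr H$, Lipschitz and sequentially weak-to-weak continuous. The iteration* (1.2)–(1.3) *satisfies*

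$$\lambda_n=\lambda_0,\qquad\|y_n-P_C(y_n-\lambda_0F(y_n))\|\ge\tfrac12,\qquad\forall\,n\ge0.$$

*In addition, either of the following can be arranged:*

(a) *$C$ is a cone and $\|x_n\|\to\infty$;*

(b) *$C$ and $(x_n)$ are bounded, and $(x_n)$ does not converge weakly.*

*The idea of the proof.* We first write down a wave that travels forever through the coordinates of the nonnegative orthant. Each coordinate of $y_n$ rises slowly to $1$ and is then projected to $0$ in one step, while the corresponding coordinate of $F(y_n)$ jumps by only about $1/2$. The wave satisfies the Minty inequality with a fixed margin, which leaves room for a slow drift in one more coordinate. The next lemma then supplies the operator.

Building a convex potential from ordered half-spaces is an idea found in Afriat's theorem [1] and in the theory of self-contracted curves [6]. Here we must also recover prescribed values while keeping Lipschitz and weak continuity.

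**Lemma 3.2.** *Let $(y_n)_{n\ge0}$ and $(\Phi_n)_{n\ge0}$ be sequences in $\mathscr H$ with $\Phi_n\rightharpoonup0$. Suppose that, for some $\epsilon>0$,*

$$\langle\Phi_n,z-y_n\rangle\le-\epsilon\qquad\text{for all }n\text{ and all }z\in\{0\}\cup\{y_m:m>n\}.\tag{3.1}$$

*Then there is a Lipschitz, sequentially weak-to-weak continuous operator $F$, pseudo-monotone on $\mathscr H$, with $F(0)=0$ and $F(y_n)=\Phi_n$ for all $n$.*

*Proof.* Put $B=\sup_n\|\Phi_n\|<\infty$, $\Lambda=3B/\epsilon$ and

$$s_n(y)=2+\frac3\epsilon\langle\Phi_n,y-y_n\rangle.$$

Each $s_n$ is affine and $\Lambda$-Lipschitz. We have $s_n(y_n)=2$, $s_n(0)\le-1$, and $s_n(y_m)\le-1$ for $m>n$. Set $c_0=1$, and choose successively $0<c_m\le c_{m-1}/2$ so small that

$$c_ms_m(0)^2\le2^{-m},\qquad c_ms_m(y_n)\le c_n\quad(n<m).\tag{3.2}$$

*A monotone operator.* Let $\mathscr K$ be the weighted $\ell^2$ space with inner product $\langle s,t\rangle_c=\sum c_ns_nt_n$. The set

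$$\Sigma=\Big\{t\in\mathscr K: t_n\ge0\text{ for all }n,\ \sum t_n\le1\Big\}$$

is closed and convex. The operator $A\colon\mathscr H\to\mathscr K$, $Ay=(\langle\Phi_n,y\rangle)_n$, is the norm limit of its finite-rank truncations, so it is compact. By (3.2), the sequence $s(y)=(s_n(y))_n=s(0)+(3/\epsilon)Ay$ lies in $\mathscr K$. Define

$$\pi(y)=P_\Sigma s(y),\qquad G(y)=A^*\pi(y)=\sum_nc_n\pi_n(y)\Phi_n.$$

The operator $G$ is monotone because $P_\Sigma$ is. It maps weakly convergent sequences to norm convergent ones, with the corresponding limits, because $A$ is compact.

If $s_k(y)\le0$, then $\pi_k(y)=0$. Otherwise, replacing that coordinate by zero would give a point of $\Sigma$ closer to $s(y)$. In particular, $G(0)=0$.

Let $\iota_n\in\Sigma$ be the sequence with a single $1$ in position $n$. For $t\in\Sigma$, (3.2) and the inequalities $s_m(y_n)<0$ for $m<n$ give

$$\langle s(y_n)-\iota_n,t-\iota_n\rangle_c=c_n(t_n-1)+\sum_{m\ne n}c_ms_m(y_n)t_m\le c_n\Big(\sum_mt_m-1\Big)\le0.$$

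Hence $\pi(y_n)=\iota_n$ and $G(y_n)=c_n\Phi_n$.

Let $Q_n=\{y:s_k(y)\le0\text{ for all }k<n\}$, so that $Q_0=\mathscr H$. On $Q_n$ the coordinates $\pi_k$ with $k<n$ vanish. Therefore

$$\|G(y)\|\le c_nB,\qquad|\langle G(y),v\rangle|\le c_n\sup_{m\ge n}|\langle\Phi_m,v\rangle|\qquad(y\in Q_n,\ v\in\mathscr H).\tag{3.3}$$

For $y,y'\in Q_n$, put $t=\pi(y)-\pi(y')$. This sequence is supported on $m\ge n$, and $\sum_{m\ge n}c_m\le2c_n$. Thus

$$\|t\|_c^2\le\langle t,s(y)-s(y')\rangle_c\le\|t\|_c\sqrt{2c_n}\,\Lambda\|y-y'\|,$$

and consequently

$$\|G(y)-G(y')\|\le B\sqrt{2c_n}\,\|t\|_c\le2c_nB\Lambda\|y-y'\|.\tag{3.4}$$

*Rescaling.* Define

$$\theta_n=\max\{0,\min\{1,s_n,-s_0,\dots,-s_{n-1}\}\}.$$

These functions are $\Lambda$-Lipschitz and weakly continuous, and $\theta_n(y_n)=1$. The sets $\{\theta_n>0\}\subseteq Q_n$ are pairwise disjoint. Put

$$T_n=(c_n^{-1}-1)\theta_nG,\qquad F=G+\sum_nT_n.$$

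Then $F$ is a positive function times $G$, so it is pseudo-monotone on $\mathscr H$. Also $F(0)=0$ and $F(y_n)=\Phi_n$.

If $\theta_n(y)>0$, then (3.3) and (3.4) give, for every $y'\in\mathscr H$,

$$\|T_n(y)-T_n(y')\|\le\frac{|\theta_n(y)-\theta_n(y')|\,\|G(y)\|+\theta_n(y')\|G(y)-G(y')\|}{c_n}\le3B\Lambda\|y-y'\|.$$

Here the second term of the numerator vanishes unless $y'\in Q_n$. By symmetry, $T_n$ is $3B\Lambda$-Lipschitz. At most two indices $n$ contribute for a given pair of points, so $F$ is $8B\Lambda$-Lipschitz.

Finally, each $G+\sum_{n<N}T_n$ is sequentially weak-to-weak continuous. For $v\in\mathscr H$, disjointness and (3.3) give

$$\sup_{y}\Big|\Big\langle\sum_{n\ge N}T_n(y),v\Big\rangle\Big|\le\sup_{m\ge N}|\langle\Phi_m,v\rangle|\longrightarrow0\qquad(N\to\infty).$$

Hence $F$ is sequentially weak-to-weak continuous as well. □

*Proof of Theorem 3.1.* It suffices to treat $\lambda_0=1$, since the operator can afterwards be divided by $\lambda_0$.

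*The wave.* Let $(e_n)_{n\in\mathbb Z}$ be the standard basis of $\ell^2(\mathbb Z)$, and let $\ell^2_+$ be the nonnegative orthant. For $q\in(1/2,1)$ put

$$\kappa=\frac{1-q}{2-q},\qquad u_n=\sum_{j\ge0}q^je_{n+j},\qquad w_n=\sum_{j\ge0}q^je_{n-j},\qquad v_n=\tfrac12w_n-\kappa u_{n+1}.$$

From $u_n=e_n+qu_{n+1}$, $w_n=e_n+qw_{n-1}$ and $q+\kappa(2-q)=1$, we obtain

$$u_n-2v_n+v_{n-1}=u_{n+1}-\kappa e_n-(q-\tfrac12)w_{n-1}.$$

The vectors $u_{n+1}$, $e_n$ and $w_{n-1}$ are nonnegative and have disjoint supports. Hence

$$P_{\ell^2_+}(u_n-2v_n+v_{n-1})=u_{n+1}.\tag{3.5}$$

Moreover,

$$\langle v_n,u_n\rangle=\frac12-\frac{\kappa q}{1-q^2}=\frac{(1-q)(2+q)}{2(2-q)(1+q)}=:\sigma>0,\qquad\langle v_n,u_m\rangle\le0\quad(m>n).\tag{3.6}$$

The increments are

$$u_n-u_{n-1}=(1-q)u_n-e_{n-1},\qquad v_n-v_{n-1}=(\tfrac12+\kappa)e_n-(1-q)(\tfrac12w_{n-1}+\kappa u_{n+1}).$$

Therefore

$$\|u_n-u_{n-1}\|\ge1,\qquad\|v_n-v_{n-1}\|^2=(\tfrac12+\kappa)^2+(\tfrac14+\kappa^2)\frac{1-q}{1+q}=:\Gamma.\tag{3.7}$$

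As $q\to1$ we have $\Gamma\to1/4$. Fix $q$ with $\Gamma<\mu^2$. Then fix $\eta>0$ with $\Gamma+\eta^2\le\mu^2$ and $3\eta^2\le\sigma/2$.

*The drift.* For $n\ge-2$, let $\xi_n=\eta\sqrt{n+2}$ in case (a) and $\xi_n=\eta\sin\sqrt{n+2}$ in case (b). For $n\ge-1$ put

$$f_n=\xi_n-\xi_{n+1},\qquad p_n=2\xi_n-\xi_{n-1},\qquad y_n=(p_n,u_n),\qquad\Phi_n=(f_n,v_n).$$

We have $|f_n|\le\eta/(2\sqrt{n+2})\le\eta/2$. The vectors $v_n$ are shifts of one vector, so $\Phi_n\rightharpoonup0$.

In case (a), $f_n\le0$ and $0\le p_n\le2\eta\sqrt{n+2}$. In case (b), $|p_n|\le3\eta$. In both cases $f_n(p-p_n)\le3\eta^2$ whenever $p$ is $0$ or one of the numbers $p_m$. With (3.6), this gives (3.1) for $\epsilon=\sigma/2$. Let $F$ be the operator provided by Lemma 3.2, with indices starting at $-1$.

*The iteration.* Take $C=\mathbb R\times\ell^2_+$ and

$$x_n=(\xi_n,\ u_{n-1}+v_{n-2}-v_{n-1}),\qquad n\ge0.$$

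By (3.5), $P_C(x_n-\Phi_{n-1})=y_n$. Direct substitution gives $y_n+\Phi_{n-1}-\Phi_n=x_{n+1}$. So (1.2) holds with $\lambda_n=1$. By (3.7),

$$\|\Phi_n-\Phi_{n-1}\|^2\le\Gamma+\eta^2\le\mu^2\|y_n-y_{n-1}\|^2,$$

so rule (1.3) never changes the stepsize.

The $e_n$-coordinates of $y_n$ and $\Phi_n$ are $1$ and $1/2$, which proves the residual bound. The first coordinate of $x_n$ tends to infinity in case (a) and has no limit in case (b). In case (b) all the sequences are bounded. We may then intersect $C$ with a closed ball about $0$ that contains every $y_n$ and every $P_C(y_n-\Phi_n)$. This changes none of the projections used above. □

We turn to the positive results. They need pseudo-monotonicity only on $C$.

**Theorem 3.3.** *There are an absolute constant $\varepsilon_*>0$ and constants $\varepsilon_D>0$, $D=1,2,\dots$, with the following property. Let $\Omega\ne\emptyset$, and let $F$ be pseudo-monotone on $C$, $L$-Lipschitz and sequentially weak-to-weak continuous. Then the sequence $(x_n)$ in* (1.2) *converges weakly to a point of $\Omega$ in each of these cases:*

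(i) *the stepsizes follow* (1.3) *with $0<\mu\le1/2$;*

(ii) *the stepsizes are positive and $0<\liminf\lambda_n\le\limsup\lambda_n<(1/2+\varepsilon_*)/L$;*

(iii) *$\dim\mathscr H=D$ and the stepsizes follow* (1.3) *with $0<\mu<1/2+\varepsilon_D$.*

*The idea of the proof.* We keep the square that is discarded in [13, (3.10)] and examine blocks of iterations on which the resulting dissipation nearly vanishes. Cyclic monotonicity of the normal cone [11] forces such a block of $N$ unit steps to travel a distance of at least about $\sqrt N$. This gives (i). Pseudo-monotonicity then forces distant points of the block to have almost orthogonal increments. That is impossible in a fixed dimension, and also under a global bound on $\lambda_nL$ close to $1/2$.

By a *run* we mean sequences satisfying (1.2) with any positive stepsizes. Write

$$F_n=F(y_n),\quad\delta_n=y_n-y_{n-1},\quad d_n=\lambda_n(F_{n-1}-F_n),\quad\nu_n=\frac{x_n-y_n}{\lambda_n}-F_{n-1}.$$

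For $n\ge1$ we have $x_{n+1}-y_n=d_n$ and

$$x_n-y_n=d_{n-1}-\delta_n,\qquad x_n-x_{n+1}=\lambda_n(F_n+\nu_n),\qquad\langle\nu_n,z-y_n\rangle\le0\quad(z\in C).\tag{3.8}$$

Whenever $a_n>0$ satisfies $\|d_n\|\le a_n\|\delta_n\|$, define

$$E_n=2\big(a_n^2\|\delta_n\|^2-\|d_n\|^2\big)+\tfrac12\|\delta_n-2d_{n-1}\|^2.$$

Both summands are nonnegative.

Let $x^*\in\Omega$. Pseudo-monotonicity on $C$ and (3.8) give $\langle x_n-x_{n+1},y_n-x^*\rangle\ge0$, that is,

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\|x_n-y_n\|^2+\|d_n\|^2.$$

Also $\|x_n-y_n\|^2=\frac12\|\delta_n\|^2-\|d_{n-1}\|^2+\frac12\|\delta_n-2d_{n-1}\|^2$. Hence $V_n=\|x_n-x^*\|^2+\|d_{n-1}\|^2$ satisfies

$$V_{n+1}\le V_n-E_n+\big(2a_n^2-\tfrac12\big)\|\delta_n\|^2.\tag{3.9}$$

Two normalizations preserve runs and pseudo-monotonicity. For $s>0$, replacing $(F,\lambda_n)$ by $(sF,\lambda_n/s)$ leaves $x_n,y_n,d_n$ unchanged. The dilation $(C,F,x_n,y_n)\mapsto(sC,sF(\cdot/s),sx_n,sy_n)$ leaves the stepsizes and the Lipschitz constant unchanged.

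Fix $N\ge2$. A *critical family of length $N$* is a sequence of runs, indexed by $j$, each with a marked block of $N+1$ consecutive positive indices. After relabelling the block as $0,\dots,N$, we require

$$\|\delta_N\|=1,\qquad a_n\to\tfrac12,\qquad E_n\to0\qquad(0\le n\le N,\ j\to\infty).$$

The space, the set and the operator may depend on $j$, which we suppress. Both summands of $E_n$ tend to zero, so backward induction from $n=N$ gives

$$\|\delta_n-2d_{n-1}\|\to0,\qquad\|\delta_n\|\to1,\qquad\|d_n\|\to\tfrac12\qquad(0\le n\le N).\tag{3.10}$$

**Lemma 3.4.** *In a critical family of length $N$ with $\lambda_n\to1$ for $0\le n\le N$, we have*

$$\liminf_{j\to\infty}\|y_N-y_0\|^2\ge N.$$

*Moreover, for each large $j$ there is a vector $b$ such that every $z\in\{y_1,\dots,y_{N-1}\}$ satisfies*

$$\|F(z)+\tfrac12z-b\|\le1,\qquad\langle F(z),z'-z\rangle\ge-2\|z'-z\|\quad(z'\in C).\tag{3.11}$$

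*Proof.* Put $b=F_0+\frac12y_1$. By (3.10), $F_n-F_{n-1}=-\frac12\delta_{n+1}+o(1)$ for $1\le n<N$. Summing, and then using (3.8), we get

$$F_n=b-\tfrac12y_{n+1}+o(1)\quad(0\le n<N),\qquad\nu_n=\tfrac12y_{n-1}-b+o(1)\quad(1\le n\le N).$$

For $1\le n<N$ it follows that

$$F_n+\tfrac12y_n-b=-\tfrac12\delta_{n+1}+o(1),\qquad F_n+\nu_n=-\tfrac12(\delta_n+\delta_{n+1})+o(1).$$

Together with the last inequality in (3.8), these give (3.11).

By (3.8), $\langle\nu_n,\delta_n\rangle\ge0$ and $\langle\nu_1,y_N-y_1\rangle\le0$. Therefore

$$0\le\sum_{n=2}^N\langle\nu_n-\nu_1,\delta_n\rangle=\frac12\sum_{n=1}^N\langle y_{n-1}-y_0,\delta_n\rangle+o(1)=\frac14\Big(\|y_N-y_0\|^2-\sum_{n=1}^N\|\delta_n\|^2\Big)+o(1).$$

The last sum tends to $N$. □

**Lemma 3.5.** *For each $m\ge3$ there is $R\ge4$ with the following property. Let $F$ be pseudo-monotone on $C$. Suppose that $z_1,\dots,z_m\in C$ satisfy* (3.11) *with a common $b$, and that $R\le\|z_i-z_k\|\le4mR$ for $i\ne k$. Then $\dim\mathscr H\ge m-1$, and $F$ is not $\frac12$-Lipschitz on $C$.*

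*Proof.* We take $R$ large. All implied constants depend only on $m$. Put

$$h(z)=\tfrac14\|z\|^2-\langle b,z\rangle,\qquad r(z)=F(z)+\tfrac12z-b,\qquad\ell_{ik}=\|z_i-z_k\|.$$

For all $z,z'$,

$$\langle F(z),z'-z\rangle=h(z)-h(z')+\tfrac14\|z'-z\|^2+\langle r(z),z'-z\rangle.\tag{3.12}$$

Number the points so that $h(z_1)\le\dots\le h(z_m)$. For $i<k$, (3.12) gives $\langle F(z_k),z_i-z_k\rangle\ge\ell_{ik}^2/4-\ell_{ik}\ge0$. Pseudo-monotonicity and (3.11) then imply

$$-2\ell_{ik}\le\langle F(z_i),z_k-z_i\rangle\le0.$$

Applying (3.12) again, we obtain

$$\ell_{ik}^2=4\big(h(z_k)-h(z_i)\big)+O(R)\qquad(i\le k).\tag{3.13}$$

Hence, for $i<k<m$,

$$2\langle z_{i+1}-z_i,z_{k+1}-z_k\rangle=\ell_{i+1,k}^2+\ell_{i,k+1}^2-\ell_{i+1,k+1}^2-\ell_{ik}^2=O(R).$$

The $m-1$ increments $z_{i+1}-z_i$ have squared lengths at least $R^2$. For large $R$ their Gram matrix is strictly diagonally dominant, so $\dim\mathscr H\ge m-1$.

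Now suppose that $F$ is $\frac12$-Lipschitz on $C$. Put $t=\ell_{12}/\ell_{13}$. By (3.13), $\ell_{13}^2=\ell_{12}^2+\ell_{23}^2+O(R)$, so $1-t^2\ge1/(32m^2)$ for large $R$. Let $z=(1-t)z_1+tz_3\in C$. From (2.1) and (3.13),

$$h(z)=h(z_1)+\tfrac14t^2\ell_{13}^2+O(R)=h(z_2)+O(R)$$

and

$$\|z-z_2\|^2=2(1-t)\ell_{12}^2+O(R)\ge\frac{R^2}{32m^2}-O(R).$$

By (3.11), $\|F(z_1)-F(z_3)\|\ge\ell_{13}/2-2$. Thus (2.1) and the Lipschitz bound give

$$\|F(z)-(1-t)F(z_1)-tF(z_3)\|^2\le t(1-t)\Big(\tfrac14\ell_{13}^2-(\tfrac12\ell_{13}-2)^2\Big)=O(R).$$

It follows that $\|r(z)\|=O(\sqrt R)$. By (3.12), both $\langle F(z_2),z-z_2\rangle$ and $\langle F(z),z_2-z\rangle$ equal $\frac14\|z-z_2\|^2+O(R^{3/2})$. Both are positive for large $R$, contrary to pseudo-monotonicity. □

**Lemma 3.6.** *There are positive integers $N,K$, absolute in case* (a) *and depending only on $D$ in case* (b)*, with the following property. Consider a run with $F$ pseudo-monotone on $C$. Let $\frac12\le a\le\frac12+\frac1K$ and $n>N$, and assume one of these conditions:*

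(a) *$F$ is $L$-Lipschitz, and $\lambda_kL\le a$ for $n-N\le k\le n$;*

(b) *$\dim\mathscr H=D$, and $\|d_k\|\le a\|\delta_k\|$ and $|\lambda_k/\lambda_n-1|\le1/K$ for $n-N\le k\le n$.*

*Then, with $a_k=a$,*

$$\|\delta_n\|^2\le K\sum_{k=n-N}^nE_k.\tag{3.14}$$

*Proof.* Let $m=3$ in case (a) and $m=D+2$ in case (b). Take $R$ from Lemma 3.5, and fix $N\ge(2mR)^2$.

Suppose that (3.14) has a counterexample for every $K=j$. After dilation and relabelling, these counterexamples form a critical family of length $N$. In case (a), normalize $L=1/2$. Then $2\|d_k\|/\|\delta_k\|\le\lambda_k\le2a$, so $\lambda_k\to1$ by (3.10). In case (b), normalize $\lambda_N=1$, which again gives $\lambda_k\to1$.

Fix a large $j$. All steps in the block have length at most $2$, and Lemma 3.4 gives $\|y_{N-1}-y_1\|\ge2(m-1)R$. For $1\le i\le m$, let $z_i$ be the first of $y_1,\dots,y_{N-1}$ at distance at least $2(i-1)R$ from $y_1$. Then

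$$2(i-1)R\le\|z_i-y_1\|\le(2i-1)R.$$

So the mutual distances of the $z_i$ lie in $[R,4mR]$, and these points satisfy (3.11). Lemma 3.5 contradicts $L=1/2$ in case (a) and $\dim\mathscr H=D$ in case (b). □

*Proof of Theorem 3.3.* Under (1.3), the stepsizes decrease to a limit $\lambda\ge\min\{\lambda_0,\mu/L\}>0$, and

$$\|d_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|\delta_n\|.\tag{3.15}$$

We first show in each case that $\delta_n\to0$ and that $V_n$ converges for every $x^*\in\Omega$.

*Case* (i). Take $a_n=\lambda_n/(2\lambda_{n+1})$. The numbers

$$\tau_n=2a_n^2-\frac12=\frac{\lambda_n^2-\lambda_{n+1}^2}{2\lambda_{n+1}^2}$$

are nonnegative and summable. Since $\|\delta_n\|^2\le2\|\delta_n-2d_{n-1}\|^2+8\|d_{n-1}\|^2\le4E_n+8V_n$, inequality (3.9) gives

$$V_{n+1}\le(1+8\tau_n)V_n-(1-4\tau_n)E_n.$$

By Lemma 2.2, applied from a large index on, $V_n$ converges and $E_n\to0$. In particular, $y_n=x_{n+1}-d_n$ is bounded.

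Suppose that $\|\delta_{n_j}\|\ge c>0$ along a subsequence. Normalize $\lambda=1$, and dilate the $j$th copy of the run by $1/\|\delta_{n_j}\|$. For each fixed $N$, the blocks ending at $n_j$ form a critical family. Lemma 3.4 gives, for the original run,

$$\liminf_j\|y_{n_j}-y_{n_j-N}\|^2\ge Nc^2.$$

For large $N$ this contradicts boundedness. Hence $\delta_n\to0$.

*Cases* (ii) *and* (iii). Take $N,K$ from Lemma 3.6(a) or (b), respectively. Choose $\varepsilon\in(0,1/K]$ so small that $a=\frac12+\varepsilon$ and $\tau=2a^2-\frac12$ satisfy $\tau K(N+1)\le\frac12$. This choice defines $\varepsilon_*$ in case (ii) and $\varepsilon_D$ in case (iii).

By the assumption in (ii), or by (3.15) in (iii), there is $n_0\ge1$ such that Lemma 3.6 applies to every $n\ge n_0+N$. Summing (3.9) and using (3.14), we get, for $M\ge n_0+N$,

$$\sum_{n=n_0}^ME_n\le V_{n_0}+\tau\sum_{n=n_0}^{n_0+N-1}\|\delta_n\|^2+\frac12\sum_{n=n_0}^ME_n.$$

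Thus $\sum E_n<\infty$, and $\sum\|\delta_n\|^2<\infty$ by (3.14). Now (3.9) and Lemma 2.2 show that $V_n$ converges.

*Conclusion in all cases.* We have $d_n\to0$, so $\|x_n-x^*\|$ converges for every $x^*\in\Omega$. By (3.8), $x_n-y_n\to0$ and $F_n+\nu_n\to0$. Hence

$$\liminf_n\langle F_n,z-y_n\rangle\ge0,\qquad\forall\,z\in C.$$

Let $\widehat x$ be a weak sequential cluster point of $(x_n)$. Along a subsequence, $y_n\rightharpoonup\widehat x\in C$, $F_n\rightharpoonup F(\widehat x)$, and $\langle F_n,y_n\rangle$ converges to some $\beta$. Along this subsequence,

$$\langle F_n,z-y_n\rangle\to\varphi(z):=\langle F(\widehat x),z\rangle-\beta\ge0\qquad(z\in C).$$

If the affine function $\varphi$ vanishes on $C$, then $\langle F(\widehat x),z-\widehat x\rangle=0$ on $C$, so $\widehat x\in\Omega$.

Otherwise $\varphi>0$ on a dense subset of $C$. For $z$ in that subset, pseudo-monotonicity gives $\langle F(z),z-y_n\rangle\ge0$ far along the subsequence. Hence $\langle F(z),z-\widehat x\rangle\ge0$. By continuity this holds on all of $C$, and $\widehat x\in\Omega$ by Lemma 2.3. Lemma 2.4 completes the proof. □

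**Remark 3.7.** Theorem 3.3 accounts for two features of the counterexample. By (iii), no single finite-dimensional space contains counterexamples for all $\mu>1/2$. By (ii), the operator in Theorem 3.1 must satisfy $\lambda_0L\ge1/2+\varepsilon_*$, however close $\mu$ is to $1/2$. For such $\mu$, its largest difference quotients occur at pairs of points that rule (1.3) never compares.

## 4. An example under the Minty condition

In Lemma 3.5, pseudo-monotonicity was applied to pairs of points that need not include a solution. The next example shows that comparison with solutions alone cannot give Theorem 3.3(ii) or (iii).

**Example 4.1.** *For every $a>1/2$ there are a closed convex cone $C\subset\mathbb R^3$ and a linear operator $F$ with $\|F\|<a$ such that $\Omega=\{0\}$ and $\langle F(y),y\rangle>0$ on $C\setminus\{0\}$, while* (1.2) *with $\lambda_n=1$ has a run with $\|x_n\|\to\infty$. The same run is generated by* (1.3) *with $\lambda_0=1$ and $\mu=a$.*

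Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $C=\{(z,t):|z|\le t\}$. Fix $\alpha\in(1/2,a)$. For $w=\rho e^{i\theta}$ near $1$, define

$$\beta=\frac{w-1-\alpha}{w(2-w)},\qquad\gamma=\frac{\rho-1+\alpha}{\rho(2-\rho)},\qquad F(z,t)=(\beta z,\gamma t).$$

When $\rho=1$, we have $\gamma=\alpha$ and

$$\beta+\gamma=\frac{w-1-\alpha(1-w)^2}{1-(1-w)^2}=i\theta+\Big(\alpha-\frac12\Big)\theta^2+O(\theta^3).$$

For a small fixed $\theta>0$, therefore,

$$|\beta|<a,\qquad0<\gamma<a,\qquad\gamma+\operatorname{Re}\beta>0.$$

Fix $\rho<1$ so close to $1$ that these inequalities persist and $\gamma(1-\rho)<1$. Then $\|F\|<a$, and for $y=(z,t)\in C\setminus\{0\}$,

$$\langle F(y),y\rangle=(\operatorname{Re}\beta)|z|^2+\gamma t^2\ge\min\{\gamma,\gamma+\operatorname{Re}\beta\}\,t^2>0.$$

Every solution $y$ satisfies $\langle F(y),y\rangle\le0$, so $\Omega=\{0\}$.

For $n\in\mathbb Z$ put

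$$y_n=(w^{-n},\rho^{-n}),\qquad\nu_n=\alpha(w^{-n},-\rho^{-n}),\qquad x_n=y_{n-1}+F(y_{n-2})-F(y_{n-1}).$$

We have $y_n\in C$, $\langle\nu_n,y_n\rangle=0$, and $\langle\nu_n,y\rangle\le0$ for all $y\in C$. Thus $P_C(y_n+\nu_n)=y_n$. The definitions of $\beta$ and $\gamma$ give

$$x_n-F(y_{n-1})=y_{n-1}-2F(y_{n-1})+F(y_{n-2})=y_n+\nu_n.$$

Hence (1.2) holds with $\lambda_n=1$. The last coordinate of $x_n$ equals $\rho^{1-n}(1-\gamma(1-\rho))$, which tends to infinity. Since $\|F\|<a$, rule (1.3) with $\mu=a$ keeps the stepsize equal to $1$. □
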